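# Optimal error bounds for asymptotic approximations of a general discriminant function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For two $p$-variate normal populations with a common covariance matrix, Fujikoshi (2020) gave a computable bound $B_0$ for the error in a normal approximation of the expected probabilities of misclassification (EPMC) of the quadratic discriminant function $Q$. He also raised the question of how such bounds depend on the weight $g$ in a general discriminant function $T_g$. We determine, up to absolute constant factors, the largest error over the Mahalanobis distance and the two types of misclassification. The result holds for every $g>0$, every $p\ge2$ and all sample sizes with $m=N_1+N_2-p-2\ge4$, and the upper bound is explicit. We also show that $B_0$ is asymptotically attained for $Q$, at a suitable distance, when $\min(N_1,N_2)/\min(p,m)\to0$. Further, if the error is maximized over cut-off points, then $\min(1,B_0)$ is its exact order at every parameter value with $p\ge2$ and $m\ge8$.

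2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62E17.

*Key words and phrases.* Error bounds, Expected probability of misclassification, High-dimension, Location and scale mixture, Lower bounds, Quadratic discriminant function.

## 1. Introduction

Suppose that an observation is to be assigned to one of two populations $\Pi_i:N_p(\boldsymbol\mu_i,\boldsymbol\Sigma)$, $i=1,2$, at Mahalanobis distance $\Delta$, on the basis of training samples of sizes $N_1$ and $N_2$. Put $N=N_1+N_2$, $n=N-2$ and $m=n-p$. The linear discriminant function $W$ and the quadratic discriminant function $Q$ belong, up to positive factors, to a family $T_g$, $g>0$. They correspond to $g=1$ and to $g=a=(1+N_2^{-1})/(1+N_1^{-1})$, respectively.

High-dimensional approximations of the EPMC of $T_g$ are due to Fujikoshi and Seo [3]. Asymptotic expansions were obtained by Matsumoto [7] and, for $W$ and $Q$, by Yamada et al. [8]. These describe the term of order $N^{-1}$ when the dimension and both sample sizes grow proportionally. Computable bounds based on location and scale mixtures were given by Fujikoshi [1] for $W$ and by Fujikoshi [2] for $Q$; see also Fujikoshi and Ulyanov [4, 5]. In [2] every $T_g$ is written as such a mixture, and the dependence of the error bound on $g$ is left open. We know of no earlier lower bounds valid for all dimensions and sample sizes.

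The purpose of this paper is to find how far the bound $B_0$ of [2] can be improved. Let $\mathcal E_g$ be the largest error of the approximation in [2], over all $\Delta$ and both types of misclassification. Put $\nu=\min(N_1,N_2)$ and $\lambda=|\log(g/a)|$. We prove that, for all $g>0$, $p\ge2$ and $m\ge4$,

$$
\mathcal E_g\asymp\min\left\{1,\ \frac1m+\Big(\frac1{\sqrt\nu}+\sqrt\nu\,\lambda\Big)\Big(\frac1{\sqrt{\min(p,m)}}+\sqrt\nu\,\lambda\Big)\right\}.\tag{1}
$$

Here $\asymp$ means that the ratio of the two sides lies between positive absolute constants. The upper bound is computable and does not involve the unknown $\Delta$. The constants in our lower bounds come from compactness arguments and are not evaluated.

The paper proceeds as follows. Section 2 collects distributional expressions and moment inequalities. Section 3 gives the computable upper bound. In Section 4 we show that $B_0$ cannot be multiplied by any constant less than one, and that it has the correct order when the cut-off point is arbitrary. In Section 5 we prove the lower bound in (1), treat a known covariance matrix, and give numerical values.

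## 2. Preliminaries

Throughout, $p\ge2$ and $m\ge4$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\|\cdot\|_j$ for the $L^j$ norm. Unless stated otherwise, $\lesssim$ denotes an inequality up to an absolute constant factor.

**2.1. Discriminant functions and their approximations.** With sample means $\bar{\mathbf x}_i$ and pooled covariance matrix $\mathbf S$, let

$$
T_g=\tfrac12\{(\mathbf x-\bar{\mathbf x}_2)'\mathbf S^{-1}(\mathbf x-\bar{\mathbf x}_2)-g(\mathbf x-\bar{\mathbf x}_1)'\mathbf S^{-1}(\mathbf x-\bar{\mathbf x}_1)\}.
$$

The rule assigns $\mathbf x$ to $\Pi_1$ when $T_g\ge0$. Define

$$
s^2=(1+N_1^{-1})(1+N_2^{-1}),\qquad d^2=s^2-1,\qquad \theta=\tfrac12\log(a/g),
$$

$$
\beta=\frac{s\cosh\theta-1}{d},\quad \kappa=\frac{s\sinh\theta}{d},\quad c=\beta-\kappa,\quad k=|\kappa|,\quad \eta=\beta+k .
$$

Then $1<s\le2$, $\nu^{-1}\le d^2\le3\nu^{-1}$, and

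$$
\frac d{s+1}\le\beta\le\frac d{s+1}+k\le1+k.\tag{2}
$$

We first rewrite Theorem 2 of [2] in this notation. Let $\mathbf x\in\Pi_1$. The two vectors $\boldsymbol\Sigma^{-1/2}\{(\mathbf x-\bar{\mathbf x}_2)\mp\sqrt g(\mathbf x-\bar{\mathbf x}_1)\}$ have a common mean of length $\Delta$. Their covariance matrices are $2\sqrt g(s\cosh\theta\mp1)\mathbf I$, and their cross-covariance matrix is $2\sqrt g\,s\sinh\theta\,\mathbf I$. Standardizing the first and regressing the second on it gives

$$
T_g=\sqrt g\,d\,(V^{1/2}Z-U),\qquad U=-\mathbf h'\mathbf B^{-1}\mathbf t,\qquad V=\mathbf t'\mathbf B^{-2}\mathbf t,
$$

where

$$
\mathbf t=\boldsymbol\gamma+\mathbf z,\qquad \mathbf h=\beta\boldsymbol\gamma+\kappa\mathbf z=c\boldsymbol\gamma+\kappa\mathbf t .
$$

Here $Z\sim N(0,1)$, $\mathbf z\sim N_p(\mathbf 0,\mathbf I)$ and $n\mathbf B\sim W_p(n,\mathbf I)$ are independent. We may take $\boldsymbol\gamma=(\tau,0,\dots,0)'$, with $\tau^2=\Delta^2/\{2\sqrt g(s\cosh\theta-1)\}$.

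Put $u_0=E(U)$, $v_0=E(V)$, $y=-u_0/\sqrt{v_0}$ and $L=-U/\sqrt V$. The EPMC is $e=E\Phi(-L)$, the approximation of [2] is $\Phi(-y)$, and its error is

$$
f=e-\Phi(-y).
$$

Interchanging the populations replaces $(g,a)$ by $(1/g,1/a)$. Thus the other EPMC has the same form, with $\kappa$ replaced by $-\kappa$ and $\tau$ rescaled. Consequently $\mathcal E_g$ is the supremum of $|f|$ over $\tau$ and the two signs of $\kappa$. By continuity we may allow $\tau=0$.

Let $\tilde U=(U-u_0)/\sqrt{v_0}$, $\tilde V=V/v_0-1$ and $Y=(1+\tilde V)^{1/2}Z-\tilde U$. For $m\ge8$, the inequality of [1] (Corollary 1 in [2]) states that

$$
|f|\le\sup_x|\Pr(Y\le x)-\Phi(x)|\le B_0,\tag{3}
$$

where

$$
B_0=\tfrac12\phi(1)E\tilde U^2+\tfrac12E\tilde V^2+\tfrac12\phi(0)(E\tilde U^2\,E\tilde V^2)^{1/2}.
$$

**2.2. Distributional expressions.** Define

$$
D=p+\tau^2,\quad \omega=\frac{\tau^2}D,\quad r_0^2=\frac{m(m-3)}{(m-1)(n-1)},\quad q=pr_0^2,\quad
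\varepsilon=\frac1m+\eta\Big(k+\frac1{\sqrt q}\Big).
$$

Since $m/(3n)\le r_0^2\le m/n$, we have

$$
\min(p,m)/6\le q\le\min(p,m).\tag{4}
$$

Let $X=t_1/|\mathbf t|$ and $\chi=|\mathbf t|(1-X^2)^{1/2}$, so that $\chi^2\sim\chi^2_{p-1}$. Put

$$
M=\mathbf h'\mathbf t=\beta\tau^2+(\beta+\kappa)\tau z_1+\kappa|\mathbf z|^2,\qquad G=M/|\mathbf t|=c\tau X+\kappa|\mathbf t|,
$$

$$
G_0=\frac{E(M)}{\sqrt D}=\sqrt D(c\omega+\kappa),\qquad H=\frac{\operatorname{Var}(M)}D=(\beta+\kappa)^2\omega+2\kappa^2(1-\omega).
$$

Let $Y_1\sim\chi^2_{m+1}$, $Y_2\sim\chi^2_{m+2}$, $\boldsymbol\xi\sim N_{p-1}(\mathbf 0,\mathbf I)$ and $\mathbf t$ be independent, and set

$$
F=\frac{m-1}{Y_1},\qquad (R,R_1)=\frac{(\sqrt{Y_2},\ \xi_1)}{(Y_2+|\boldsymbol\xi|^2)^{1/2}}.
$$

The next lemma is a version of the standard expressions used in the proof of Lemma 1 of [2].

**LEMMA 1.** *Jointly in distribution,*

$$
\frac V{v_0}=F^2\,\frac{r_0^2}{R^2}\,\frac{|\mathbf t|^2}D,\qquad
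-\frac U{\sqrt{v_0}}=\frac{Fr_0}{\sqrt D}\Big(M+\frac{c\tau\chi\xi_1}{\sqrt{Y_2}}\Big),\tag{5}
$$

$$
L=RG+c\tau(1-X^2)^{1/2}R_1.\tag{6}
$$

*Moreover,*

$$
y=r_0G_0=\frac{\sqrt q\,(c\omega+\kappa)}{\sqrt{1-\omega}},\qquad
E\tilde U^2=\frac{mH+(p-1)c^2\omega}{n-1}+\frac{2y^2}{m-3}.\tag{7}
$$

PROOF. Given $\mathbf t$, take an orthonormal basis whose first vector is $\mathbf t/|\mathbf t|$ and whose second points along the component of $\boldsymbol\gamma$ orthogonal to $\mathbf t$. In this basis $\mathbf h=(G,\,c\tau(1-X^2)^{1/2},0,\dots,0)'$. By the partitioned inverse of a Wishart matrix, $\mathbf B^{-1}\mathbf t$ is distributed as $n|\mathbf t|Y_1^{-1}(1,Y_2^{-1/2}\boldsymbol\xi')'$. Since $EF=1$, $EF^2=(m-1)/(m-3)$ and $EY_2^{-1}=1/m$, we obtain $v_0=n^2D/\{(m-1)r_0\}^2$. The formulas follow by substitution. ∎

If $\kappa\le0$, then $y\le0$ at $\tau=0$, and $y\to\infty$ as $\tau\to\infty$. Hence $y$ takes every positive value.

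**2.3. Moment inequalities.** Let $w_j=E(\chi_j^2)^{1/2}$ be the mean of a chi variable with $j$ degrees of freedom. From $w_jw_{j+1}=j$ one checks that $w_j^2/(j-\frac12)$ decreases when $j$ is replaced by $j+2$, and its limit is $1$. Therefore

$$
j-\tfrac12\le w_j^2\le j^2/(j+\tfrac12).\tag{8}
$$

Write $r=ER$ and $\ell=EL=rEG$. Let $J$ be a Poisson variable with mean $\tau^2/2$, and put $\psi=E(1/w_{p+1+2J})$.

**LEMMA 2.** *We have $EX=\tau\psi$, $\psi\ge(D+1)^{-1/2}$, and*

$$
1+\frac3{2m}\le\frac{r^2}{r_0^2}\le\frac{m+1}{m-3},\tag{9}
$$

$$
\frac{\operatorname{Var}R}{r^2}\le\frac1{2m+3},\qquad \frac{\operatorname{Var}R}{r^2}=\frac p{2mn}+O(m^{-2}),\tag{10}
$$

$$
|EG-G_0|\le\frac{0.586\,k}{\sqrt D}+\frac{\eta\tau^2}{2(D-1)\sqrt D}\le\frac{0.586\,k+\eta/4}{\sqrt p},\tag{11}
$$

$$
\operatorname{Var}L=\ell^2\,\frac{\operatorname{Var}R}{r^2}+\sigma_1^2,\quad\text{where}\quad 0\le\sigma_1\le k+|c|\sqrt{\omega(1+\omega)}.\tag{12}
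$$

PROOF. Since $R$ is independent of $Y_2+|\boldsymbol\xi|^2\sim\chi^2_{n+1}$, we have $r=w_{m+2}/w_{n+1}$. Thus

$$
\frac{m+3/2}{n+1}\le r^2\le ER^2=\frac{m+2}{n+1}.
$$

Now (9) and (10) follow from (8) and $(n-1)/(n+1)\ge(m+1)/(m+3)$.

Let $\Xi\sim\chi^2_{p+2}(\tau^2)$ and $I_p=E(p+2J)^{-1}$. The usual noncentral chi-square identities give

$$
EX=\tau E\Xi^{-1/2}=\tau\psi,\qquad E(1-X^2)=(p-1)E\Xi^{-1}=(p-1)I_p .
$$

By Jensen's inequality, $\psi\ge(D+1)^{-1/2}$, $I_p\ge1/D$ and $I_p\ge\psi^2$. Inserting these in $0\le\operatorname{Var}X=1-(p-1)I_p-\tau^2\psi^2$ gives

$$
\psi\le(D-1)^{-1/2},\qquad \operatorname{Var}X\le(1+\omega)/D.
$$

Also $pI_p=1-\tau^2I_{p+2}\le(p+2)/(D+2)$, so that $I_p\le(1+\omega)/D$.

The Gaussian Poincaré inequality gives $\operatorname{Var}|\mathbf t|\le1$, and hence $\sqrt{D-1}\le E|\mathbf t|\le\sqrt D$. The first inequality in (11) now follows from $D\ge2$ and

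$$
EG-G_0=c\tau^2(\psi-D^{-1/2})+\kappa(E|\mathbf t|-\sqrt D).\tag{13}
$$

For the second, put $x=\tau^2/p$, and use $D-1\ge p(x+\frac12)$ and $(2x+1)^2(1+x)\ge16x^2$.

Finally, $ER_1=E(RR_1)=0$ and $ER_1^2=1/(n+1)$. Thus (6) gives (12) with

$$
\sigma_1^2=\frac{m+2}{n+1}\operatorname{Var}G+\frac{p-1}{n+1}\,c^2\tau^2I_p .
$$

This is a convex combination of two numbers, each at most $\{k+|c|\sqrt{\omega(1+\omega)}\}^2$. ∎

## 3. A computable error bound for a general discriminant function

The factor $F$ contributes to both variances in $B_0$, but it cancels in $L$. We therefore work with $L$ directly.

**LEMMA 3.** *For any random variable $L$ with mean $\ell$ and finite variance,*

$$
|E\Phi(L)-\Phi(\ell)|\le K_\ell\operatorname{Var}L,\qquad K_\ell=\min\{\phi(1)/2,\ \ell^{-2}\}.
$$

PROOF. Put

$$
\rho(x)=\Phi(\ell)+\phi(\ell)(x-\ell)-\Phi(x)=\int_\ell^x(x-u)u\phi(u)\,du .
$$

It suffices to show that $|\rho(x)|\le K_\ell(x-\ell)^2$. The constant $\phi(1)/2$ follows from $|u|\phi(u)\le\phi(1)$. For the constant $\ell^{-2}$ we may assume $\ell>0$.

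If $x\ge\ell/2$, then $u\phi(u)\le4u^3\phi(u)/\ell^2\le2/\ell^2$ on the range of integration. If $0\le x\le\ell/2$, then $u-x\le u(\ell-x)/\ell$ on $[x,\ell]$, so $0\le\rho(x)\le(\ell-x)/(2\ell)\le(\ell-x)^2/\ell^2$. If $x<0$, both $\Phi(\ell)-\Phi(x)$ and $\phi(\ell)(\ell-x)$ lie in $[0,(\ell-x)/\ell]$, and $(\ell-x)/\ell>1$. ∎

**THEOREM 1.** *For all $g>0$, $p\ge2$ and $m\ge4$,*

$$
\mathcal E_g\le B_*=\frac1{m-3}+\frac{3\beta}{5\sqrt q}+\frac45\,k\Big(\beta+k+\frac1{\sqrt q}\Big).\tag{14}
$$

*In particular, $\mathcal E_g\le\min(1,4\varepsilon)$.*

PROOF. We first show that

$$
c^2\omega\le\sqrt{3/2}\;\eta\,\big\{k+|\ell|\sqrt{(1-\omega)/q}\big\}.
$$

If $c\le0$, this holds because $|c|\le k$. If $c>0$, it follows from $\ell/r=EG\ge c\tau^2(D+1)^{-1/2}-k\sqrt D$, together with $c\le\eta$, $D\ge2$ and $r^2D\ge q/(1-\omega)$.

Since $\sqrt{3/2}\,(1+\omega)\sqrt{1-\omega}\le4/3$, (12) yields

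$$
\sigma_1^2\le(1+2\sqrt2+\sqrt6)k\eta+\tfrac43\eta|\ell|/\sqrt q .
$$

We have $K_\ell\le0.121$, $|\ell|K_\ell\le0.348$ and $\ell^2K_\ell\le1$. Lemma 3 and (10) therefore give

$$
|e-\Phi(-\ell)|\le\frac1{2m+3}+0.76\,k\eta+\frac{0.464\,\eta}{\sqrt q}.
$$

Further, by (9), (11) and $r_0/\sqrt p\le1/\sqrt q$,

$$
|\Phi(\ell)-\Phi(y)|\le\phi(1)\log\frac r{r_0}+\phi(0)r_0|EG-G_0|\le\frac{0.484}{m-3}+\frac{0.234\,k+0.1\,\eta}{\sqrt q}.
$$

Adding the two bounds and using $\eta=\beta+k$ proves (14). ∎

## 4. Sharpness of the bound $B_0$

We need some higher moments. For $m\ge30$, the moments of chi-square variables and Hölder's inequality show that

$$
F-1,\quad F^2-1,\quad R/r_0-1,\quad r_0^2/R^2-1
$$

have $L^6$ norms $\lesssim m^{-1/2}$. They also give $\|R_1\|_6\lesssim n^{-1/2}$ and $\|R_1-\xi_1/\sqrt n\|_3\lesssim n^{-1}$.

The distance between $(t_1,\chi)$ and $(\tau,\sqrt p)$ has bounded moments of each order. Comparing the lengths and directions of these two vectors, we get

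$$
\big\||\mathbf t|-\sqrt D\big\|_{12}\lesssim1,\qquad
\|X-\sqrt\omega\|_6+\big\|\sqrt{1-X^2}-\sqrt{1-\omega}\big\|_6\lesssim D^{-1/2}.\tag{15}
$$

The three factors of $V/v_0$ in (5) are independent, so

$$
\|\tilde V\|_6^2\lesssim m^{-1}+D^{-1}.\tag{16}
$$

We shall also use Taylor's formula in the following form, with an absolute constant in the remainder:

$$
f=\phi(y)\{y-\ell+\tfrac12\,y\,E(L-y)^2\}+O(E|L-y|^3).\tag{17}
$$

**LEMMA 4.** *Let $m\ge30$, $\kappa\le0$ and $y\ge0$. Put*

$$
\zeta=\eta\sqrt\omega,\qquad \Lambda=r_0\frac{M-EM}{\sqrt D}+\zeta\sqrt{p/n}\;\xi_1 .
$$

*Then:*

(i) $\eta\omega=k+y\sqrt{(1-\omega)/q}$, *and hence* $k\le\zeta$;

(ii) $\|L-y\|_3\lesssim y/\sqrt m+\zeta$ *and* $|\ell-y|\lesssim y/q+k/\sqrt q$;

(iii) $\|L-y-\Lambda\|_3\lesssim(y+\zeta)/\sqrt q$;

(iv) *if* $\eta\sqrt q\ge16y$, *then* $\zeta^2/4\le H\le3\zeta^2$.

PROOF. Here $c=\eta$, so (i) is a restatement of (7). By (15), $\|G-G_0\|_6\lesssim\zeta$. By (6),

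$$
L-y=(R/r_0-1)y+R(G-G_0)+\eta\tau\sqrt{1-X^2}\,R_1,\tag{18}
$$

which gives the first part of (ii). Taking expectations,

$$
\ell-y=(r/r_0-1)y+r(EG-G_0).\tag{19}
$$

By (9) and (11), $|\ell-y|\lesssim y/m+(k+\eta\omega)/\sqrt D$. Now (i) and (4) give the second part of (ii).

For (iii), write

$$
G-G_0=(M-EM)/\sqrt D+G(1-|\mathbf t|/\sqrt D).
$$

The second term of (18) therefore differs from $r_0(M-EM)/\sqrt D$ by $\lesssim\zeta/\sqrt m+(y+\zeta)/\sqrt D$ in $L^3$. The third term differs from $\zeta\sqrt{p/n}\,\xi_1$ by $\lesssim\zeta/\sqrt n$, and the first has norm $\lesssim y/\sqrt m$.

For (iv), the upper bound follows from $H\le\zeta^2+2k^2$. Put $u=\eta\omega-k$, so that $0\le u\le\eta/16$. Then

$$
H=\frac{k(\beta^2+k^2)}\eta+u\Big(\eta-4k+\frac{2k^2}\eta\Big)\ge\frac{k\eta}2+u\eta-4uk\ge\frac{(k+u)\eta}4=\frac{\zeta^2}4 .\qquad∎
$$

**THEOREM 2.** *Consider a sequence of $(g,p,N_1,N_2)$ with $q\to\infty$ and $\eta\sqrt q\to\infty$. Take a type of misclassification for which $\kappa\le0$, choose $\Delta$ so that $y=1$, and put $\sigma^2=E\tilde U^2$. Then $\sigma^2\asymp\varepsilon$ eventually, and*

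$$
\frac{f}{\Phi\big(-(1+\sigma^2)^{-1/2}\big)-\Phi(-1)}\to1.\tag{20}
$$

*If in addition $\varepsilon\to0$, then $f/B_0\to1$. For $Q$, all these conditions hold whenever $\nu/\min(p,m)\to0$.*

PROOF. We have $1/m\le1/q=o(\eta/\sqrt q)$ and $k/\sqrt q\le k\eta/(\eta\sqrt q)$. Thus $1/q+k/\sqrt q=o(\varepsilon)$.

By Lemma 4(i), $\zeta^2\le\varepsilon$, and $\zeta^2\gtrsim\varepsilon$ if $\omega\le1/2$. If $\omega>1/2$, then $\zeta^2\ge\eta^2/2\gtrsim\varepsilon$. So $\zeta^2\asymp\varepsilon$. By Lemma 4(iv) and (7),

$$
\operatorname{Var}\Lambda=r_0^2H+\zeta^2p/n\sim\sigma^2\asymp\varepsilon .
$$

Lemma 4(ii) and (iii) now give

$$
\|L-1\|_3=O(\sigma),\qquad \|L-1-\Lambda\|_3=o(\sigma),\qquad \ell-1=o(\sigma^2).
$$

By passing to subsequences, we may assume that $\sigma$ converges in $[0,\infty]$.

If $\sigma\to0$, then (17) gives $f\sim\phi(1)\sigma^2/2$, which is (20). In this case $E\tilde V^2\lesssim1/q=o(\sigma^2)$ by (16), so $B_0\sim\phi(1)\sigma^2/2$ as well.

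Suppose that the limit of $\sigma$ is positive or infinite. We have

$$
M-EM=(\beta+\kappa)\tau z_1+\kappa(z_1^2-1)+\kappa(\chi^2-p+1).
$$

As $p\to\infty$, the middle term is negligible and the last is asymptotically normal. Since $z_1$, $\chi$ and $\xi_1$ are independent, $\Lambda/\sigma$ and hence $(L-1)/\sigma$ converge in law to $N(0,1)$. Now (20) follows from $e=\Pr(Z+L<0)$.

For $Q$ we have $k=0$ and $\eta\asymp\nu^{-1/2}$, which gives the last assertion. ∎

For example, let $N_1$ be fixed, $N_2=2p$ and $p\to\infty$. At the distance chosen in Theorem 2, the error for $Q$ is $(1+o(1))B_0$. Thus Theorem 3 of [2] becomes false if $B_0$ is multiplied by any constant less than one. The first term in the denominator of (20) is the normal approximation based on the full variance of the discriminant function, an idea that goes back to Lachenbruch [6].

The next result is a converse of the second inequality in (3), valid at each parameter value.

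**THEOREM 3.** *There is an absolute constant $C_0$ such that, for all $g>0$, $\Delta>0$, $p\ge2$ and $m\ge8$,*

$$
\sup_x|\Pr(Y\le x)-\Phi(x)|\ge\min(1,B_0)/C_0 .
$$

PROOF. Otherwise there is a sequence along which the left side is $o(\min(1,B_0))$. In particular, $Y\to N(0,1)$ in law. We may assume that $m$ is constant or that $m\to\infty$.

Let $m$ be constant. By (5), $Y+y=FY'$ with $Y'$ independent of $F$. Since $\Pr(|Y+y|\ge1+|y|)\ge\Phi(-1)+o(1)$ and $\Pr(F>10)\le0.1$, eventually $\Pr\{|Y'|\ge(1+|y|)/10\}\ge0.05$. Hence, for $K\ge1$,

$$
\Pr(|Y|\ge K)\ge0.05\Pr(F\ge10K)\ge\delta(m)K^{-m-1},
$$

where $\delta(m)>0$ depends only on $m$. For large fixed $K$ this exceeds $2\Phi(-K)$, a contradiction.

Let $m\to\infty$. By (5), $E\tilde V^2$ is at least the squared coefficient of variation of each of $F^2$ and $|\mathbf t|^2$. Thus $E\tilde V^2\gtrsim m^{-1}+D^{-1}$, and (16) gives $\|\tilde V\|_6\lesssim\|\tilde V\|_2$. Also

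$$
-\tilde U=(F-1)y+Fr_0\frac{M-EM}{\sqrt D}+Fr_0c\sqrt\omega\,\frac{\chi\xi_1}{\sqrt{Y_2}}.
$$

The three terms are uncorrelated. Each is a product of independent factors whose $L^6$ and $L^2$ norms are comparable. So $\|\tilde U\|_6\lesssim\|\tilde U\|_2$, and therefore $\|Y\|_6\lesssim\|Y\|_2$.

Tightness and the Paley–Zygmund inequality now show that $\|Y\|_6$ is bounded. Consequently $EY^2\to1$ and $EY^4\to3$. Since $EY^2=1+E\tilde U^2$ and $EY^4\ge3+3E\tilde V^2$, we obtain $B_0\asymp E\tilde U^2+E\tilde V^2\to0$.

For fixed $x$, the function $\Phi\{(x+u)/\sqrt{1+v}\}$ is bounded, and smooth near $(u,v)=(0,0)$. It therefore differs from its quadratic Taylor polynomial by $O(|u|^3+|v|^3)$ for all $u$ and all $v>-1$. Thus

$$
\Pr(Y\le x)-\Phi(x)=-\phi(x)\Big\{\frac x2E\tilde U^2-\frac{x^2-1}2E(\tilde U\tilde V)+\frac{x^3-3x}8E\tilde V^2\Big\}+O(B_0^{3/2}).
$$

Taking $x=0,\sqrt3,1$ in turn shows that $E(\tilde U\tilde V)$, $E\tilde U^2$ and $E\tilde V^2$ are all $o(B_0)$, a contradiction. ∎

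## 5. Lower bounds for approximations of EPMC

At the cut-off point $0$ the error can be of smaller order than $B_0$. For instance, if $p$ is fixed and $N_1=N_2\to\infty$, then for $Q$ we have $\sup_\Delta B_0\ge1/p$, whereas $B_*\to0$. We now show that the order of $\min(1,B_*)$ cannot be improved for any design or any $g$.

**THEOREM 4.** *There is an absolute constant $K_0$ such that, for all $g>0$, $p\ge2$ and $m\ge4$, and for a type of misclassification with $\kappa\le0$,*

$$
\sup_{\Delta:\ y\le K_0}|f|\ge\min(1,\varepsilon)/K_0 .
$$

PROOF. Suppose not. Then there is a sequence of $(g,p,N_1,N_2)$ along which

$$
f=o(\min(1,\varepsilon))\quad\text{for every choice of $\tau$ that keeps $y$ bounded above.}\tag{21}
$$

Put $A=\eta\sqrt q$. Passing to a subsequence, assume that $m$, $p$, $p/m$, $A$, $Am/p$ and $k/\eta$ converge in $[0,\infty]$. We contradict (21) in each case.

Two elementary facts will be used. Since $M$ is a quadratic polynomial in normal variables, $\|M-EM\|_4\lesssim\|M-EM\|_2$. The Paley–Zygmund inequality, applied to the negative part of $M-EM$, gives an absolute $\delta_1>0$ with

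$$
\Pr(M\le EM-\delta_1\sqrt{DH})\ge\delta_1.\tag{22}
$$

There is also an absolute $\delta_2\in(0,1)$ with $\Pr(|\mathbf t|<\delta_2\sqrt D)\le\delta_1/2$. This follows from Chebyshev's inequality for large $D$, and from the boundedness of the density of $t_1$ for the remaining $D$.

*Case 1: $m$ is constant.* Take $y=K\ge1$. With probability at least $\delta_1/2$ we have $M\le EM$ and $|\mathbf t|\ge\delta_2\sqrt D$, and hence $r_0G\le K/\delta_2$. If the independent event $\{R\le\delta_2r_0/K,\ R_1\le0\}$ also occurs, then $L\le1$ by (6).

Now $R^2\le Y_2/|\boldsymbol\xi|^2$ and $r_0^2\ge1/\{(m+1)(p-1)\}$. So the latter event has probability at least

$$
\tfrac12\Pr\Big(|\boldsymbol\xi|^2\ge\frac{p-1}2\Big)\Pr\Big(Y_2\le\frac{\delta_2^2}{2(m+1)K^2}\Big).
$$

Hence $e\ge\delta(m)K^{-m-2}$, with $\delta(m)>0$ depending only on $m$. For large fixed $K$ this exceeds $2\Phi(-K)$, contradicting (21).

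In the remaining cases $m\to\infty$.

*Case 2: $A\to\infty$.* If $p\to\infty$, Theorem 2 gives $f\asymp\min(1,\varepsilon)$ at $y=1$, contradicting (21).

If $p$ is constant, then $r_0\to1$ and $\eta\to\infty$, so $k\to\infty$ by (2). Take $y=K$ fixed. Then $EM/\sqrt D=K/r_0$ is bounded, while $H\ge k^2/4\to\infty$ by Lemma 4. By (22), eventually $\Pr(M\le0)\ge\delta_1$. Thus $\Pr(L\le0)\ge\delta_1/2$ and $e\ge\delta_1/4$. This contradicts (21) when $K$ is large.

From now on $A\le A_0<\infty$, and constants may depend on the sequence. Since $k\sqrt q\le A$, we have $\varepsilon=O(1/m+A/q)$.

*Case 3: $A$ is bounded and $\lim p/m>0$.* Here $q$ is of the same order as $m$, so $\varepsilon=O(1/m)$. Take $y=K\ge1$ fixed. By Lemma 4, $\zeta^2\le A_0(A_0+K)/q$ and $\|L-y\|_3=O(m^{-1/2})$. The same lemma gives $|\ell-y|\le CK/m$, with $C$ independent of $K$. From (17), (12) and (10),

$$
\liminf\frac{mf}{\phi(K)}\ge-CK+\frac{K^3}4\lim\frac pn .
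$$

The right side is positive for large $K$, contradicting (21).

*Case 4: $A$ is bounded and $p/m\to0$.* Here $r_0\to1$, $r\to1$ and $q\sim p$. There are three possibilities.

(a) Suppose that $Am/p\to0$. Then $\varepsilon=O(1/m)$, and both $\eta^2$ and $\eta/\sqrt p$ are $o(1/m)$. Take $y=1$. By (19), (9) and (11),

$$
\{3/4+o(1)\}/m\le\ell-1=O(1/m).
$$

By (10) and (12), $\operatorname{Var}L=o(1/m)$, and by Lemma 4(ii), $\|L-1\|_3=O(m^{-1/2})$. So (17) gives $f\le-\{3/4+o(1)\}\phi(1)/m$, contradicting (21).

In (b) and (c) we assume $\lim Am/p>0$, so that $\varepsilon=O(A/p)$.

(b) Suppose that $\lim k/\eta>0$. Take $\tau=0$, so that $L=-kR|\mathbf z|$ and $y=-k\sqrt q$. As $\Phi$ is concave on $[0,\infty)$, we have $e\le\Phi(krw_p)$. By (8), (9) and $1/m=o(1/p)$, eventually

$$
rw_p\le\sqrt q\,\frac r{r_0}\Big(1+\frac1{2p}\Big)^{-1/2}\le\sqrt q\Big(1-\frac1{6p}\Big).
$$

Hence $f\le-\phi(A_0)(k/\eta)A/(6p)$, contradicting (21).

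(c) Suppose that $k/\eta\to0$. Take $\tau^2=xp$, with $x\in(0,1/10]$ fixed. By (7), eventually $0<y\le A$. By (8), Taylor's formula and $\operatorname{Var}(2J)=2xp$,

$$
\psi\le E(p+\tfrac12+2J)^{-1/2}\le(D+\tfrac12)^{-1/2}+\tfrac34xp^{-3/2}\le D^{-1/2}-\tfrac1{12}p^{-3/2}.
$$

The last step uses $D^{-1/2}-(D+\frac12)^{-1/2}\ge\frac14(1.35p)^{-3/2}$. Now (13) and (19) give

$$
y-\ell\ge\{x/12+o(1)\}A/p .
$$

Lemma 4(ii) gives $\|L-y\|_3\lesssim\{\sqrt x+o(1)\}A/\sqrt p$. The quadratic term in (17) is nonnegative, so

$$
\liminf\frac{pf}A\ge\frac{\phi(A_0)}{12}x-CA_0^2x^{3/2},
$$

with an absolute constant $C$. This is positive for small $x$, contradicting (21). ∎

**COROLLARY 1.** *For all $g>0$, $p\ge2$ and $m\ge4$, the relation (1) holds. In particular, for $Q$ $(g=a)$ and $W$ $(g=1)$,*

$$
\mathcal E_a\asymp\frac1m+\frac1{\sqrt{\nu\min(p,m)}},\qquad
\mathcal E_1\asymp\mathcal E_a+\Big|\frac1{N_1}-\frac1{N_2}\Big| .
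$$

*Further, $\mathcal E_g\to0$ if and only if $m\to\infty$, $\nu p\to\infty$ and $\nu\lambda^2\to0$.*

PROOF. Theorems 1 and 4 give $\mathcal E_g\asymp\min(1,\varepsilon)$. By (2), $\eta\asymp\nu^{-1/2}+k$. If $\lambda\le1$, then $k\asymp\sqrt\nu\lambda$, and (1) follows from (4). If $\lambda>1$, then $k\gtrsim1$ and both sides of (1) are of order one. For $W$ we have $\lambda\asymp|N_1^{-1}-N_2^{-1}|\le1/\nu$. The remaining assertions follow from (1). ∎

Thus, up to an absolute factor, $Q$ minimizes $\mathcal E_g$ in every design. If $N_1$ is fixed and $p,m\to\infty$, the approximation is uniformly consistent for $Q$, but not for $W$. The approximation for $W$ meant here comes from the mixture for $T_g$ at $g=1$. As noted in [2], that mixture differs from the one in [1].

Suppose that $p$, $m$, $N_1$ and $N_2$ are all of order $N$. Then $\mathcal E_g$ is of order $\min\{1,N^{-1}+N\lambda^2\}$. So the order $N^{-1}$ obtained for $Q$ in [2] holds uniformly in $\Delta$ exactly when $g=a+O(N^{-1})$. For $Q$, the restriction $y\le K_0$ in Theorem 4 forces $\Delta=O(1)$, so the lower bound is reached within the asymptotic framework of [2].

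When $\boldsymbol\Sigma$ is known and replaces $\mathbf S$, we have $\mathbf B=\mathbf I$. Theorems 1–4 then hold, with the same proofs, on putting $F=R=r=r_0=1$, $R_1=Y_2^{-1}=0$, $q=p$ and $1/m=p/n=0$. Cases 1, 3 and 4(a) do not arise. Here $B_0$ is to be computed with $\operatorname{Var}(V)=2(p+2\tau^2)$; the factor $2$ is missing from formula (36) of [2]. In particular, for the function $Q_0$ of [2], the largest error is $\asymp(\nu p)^{-1/2}$ for all $p\ge2$ and $N_1,N_2\ge1$.

Finally, for $Q$ the bound (14) reduces to

$$
B_*=\frac1{m-3}+\frac35\Big\{\frac{s-1}{(s+1)q}\Big\}^{1/2}.
$$

Table 5.1 compares it with the values of $B_0$ reported in Tables 4.1 and 4.2 of [2]. Although $B_*$ holds for all $\Delta$ simultaneously, it is smaller than each of these values.

Table 5.1. Values of $B_0$ from [2] and of $B_*$ (rounded up) for $Q$

| $p$ | $N_1$ | $N_2$ | $B_0$, $\Delta=1.68$ | $B_0$, $\Delta=2.56$ | $B_*$, all $\Delta$ |
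|---|---|---|---|---|---|
| 5 | 10 | 10 | 1.1430 | 1.0846 | 0.174 |
| | 20 | 20 | 0.2762 | 0.2541 | 0.080 |
| | 30 | 10 | 0.2978 | 0.2671 | 0.086 |
| | 75 | 75 | 0.0581 | 0.0509 | 0.030 |
| 10 | 10 | 10 | 7.4916 | 7.2841 | 0.272 |
| | 20 | 20 | 0.3143 | 0.3032 | 0.076 |
| | 30 | 10 | 0.3280 | 0.3133 | 0.081 |
| | 75 | 75 | 0.0582 | 0.0521 | 0.024 |
| 30 | 30 | 30 | 0.2833 | 0.2867 | 0.061 |
| | 60 | 60 | 0.0809 | 0.0786 | 0.024 |
| | 90 | 60 | 0.0616 | 0.0587 | 0.019 |
| | 100 | 100 | 0.0438 | 0.0410 | 0.015 |
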